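\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pglobal}{\mathcal{P}_{\mathrm{global}}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diam}{diam}

\title{Universal Plans by Elementary Means:\\ One Word, One Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the universal planar search
theorem of Timperi, LaValle and LaValle. The theorem says that their scale-free
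plan, built from any normal sequence, leads a sensorless robot to any goal ball
in any compact, connected planar environment whose sufficiently fine grids are
all connected. The proof rests on two facts, each proved in a few lines: one
word solves all solvable mazes of a given size, and any given word occurs in
every sufficiently late block of the plan. Here the boundary of the environment
counts as an obstacle, as it does in the original argument. If the robot may
stand on the boundary, we show that the theorem remains true for environments
that are the closure of their interior, and that it can fail for others.
\end{abstract}

\section{Introduction}

Suppose a robot has neither a map nor sensors. It executes a list of moves fixed
in advance, and any move that would land it on an obstacle is skipped without
its knowledge. Timperi, LaValle and LaValle~\cite{TLL} asked whether one
infinite list can succeed for all choices of obstacles, start and goal, and
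called such a list a \emph{universal plan}. Their main
result~\cite[Theorem~15]{TLL} provides one for planar environments whose fine
grids are connected.\footnote{Numbering and comments refer to the arXiv version
of~\cite{TLL}.} The directions are read from a normal sequence. The step size is
held constant on longer and longer blocks of time, and returns to each of the
values $1,\frac12,\frac14,\ldots$ infinitely often.

How much machinery does this require? The argument in~\cite{TLL}, which is the
only one we know of, uses a result of Compton on automata~\cite{Com}, a
classification of discretized problems under four equivalence relations, and the
Kamae--Weiss theorem on selection rules that preserve normality~\cite{Kam,Wei}.
We need none of these. Our entire proof consists of Lemma~\ref{lem:maze},
Lemma~\ref{lem:block} and the two paragraphs that combine them. It quotes no
outside result, and it treats the same plan, for every normal sequence and every
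value of the weight parameter.

Why prove the theorem again? Besides brevity, there are two reasons. First, the
Kamae--Weiss theorem has a density hypothesis that the plan does not satisfy
(Remark~\ref{rem:density}), so avoiding that theorem also closes a gap. Second,
the model in~\cite{TLL} can be read in two ways. The verbal description, the
grids and the proof keep the robot in the interior of the environment, whereas
the displayed transition function also lets it stand on the boundary. Under the
first reading we prove the theorem with no added assumption
(Theorem~\ref{thm:main}). Under the second we prove it for environments that are
the closure of their interior (Proposition~\ref{prop:closed}), and show that the
unrestricted statement is false (Proposition~\ref{prop:whisker}).

\section{Universal Plans}

We keep the overall strategy of~\cite{TLL}, which divides the task into two
questions:
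\begin{itemize}
\item[Q1:] Given an environment, a goal and a small step size, is there one
finite word of directions that reaches the goal from every state?
\item[Q2:] Does the plan ever execute this word from beginning to end at that
step size?
\end{itemize}
Lemma~\ref{lem:maze} will settle Q1, and Lemma~\ref{lem:block} will settle Q2.

\subsection{Normal Sequences}

Let $D:=\{(\pm1,0),(0,\pm1)\}$ be the set of directions, identified with the
base-$4$ digits by a fixed bijection. A \emph{word} is a finite sequence of
directions. A sequence $\alpha=\alpha_1\alpha_2\ldots$ in $D$ is \emph{normal},
a notion going back to Borel~\cite{Bor}, if for every word of length $\ell$ the
positions at which it begins in $\alpha$ form a set of asymptotic density
$4^{-\ell}$.

In~\cite{TLL}, Q2 is approached by collecting the digits used at one step size
into a subsequence, arguing that this subsequence is normal, and then comparing
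densities. Preservation of normality is a hard subject, and it is more than Q2
asks for. Our main simplification is to work with the density of the word in
$\alpha$ itself, so that no subsequence is ever formed.

\subsection{Basic Concepts and Notation}

A robot with \emph{free space} $F\subset\R^2$ responds to an action $u\in\R^2$
at a state $x\in F$ by moving to
\begin{equation}\label{eq:move}
f_F(x,u):=\begin{cases}x+u,&\text{if } x+u\in F,\\
x,&\text{otherwise.}\end{cases}
\end{equation}
A \emph{planning problem} specifies $F$, an initial state $x_I\in F$ and a goal
set $X_G\subset F$. A \emph{plan} is a finite or infinite sequence of actions.
It \emph{solves} the problem if the robot, executing it from $x_I$, is in $X_G$
at some stage. A problem that is solved by a plan is therefore solved by every
extension of that plan. A plan is \emph{universal} for a family of problems if
it solves each of them.

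\section{Universal Plans for Grid Search Problems}

Solving finitely many mazes with one instruction sequence is a classical
problem, and the lemma in this section is folklore. Its proof is the usual
device of treating the mazes one at a time. David and
Tiba~\cite[Problem~1.1 and Section~2]{DT} record this device as the solution to
a puzzle of Leader. Bounds on the length of such sequences, which we do not
need, are known for graphs~\cite{AKLLR} and for grid mazes~\cite{FNS}.

\begin{definition}[\textbf{Maze}]
A \emph{maze of radius $N$} is a pair $(A,B)$ with
$B\subset A\subset\{-N,\ldots,N\}^2$ and $0\in A$, regarded as the planning
problem with free space $A$, initial state $0$ and goal set $B$. It is
\emph{solvable} if some word solves it.
\end{definition}

\begin{lemma}[\textbf{One word for all mazes of a given radius}]\label{lem:maze}
For every $N\in\N$ there is a word that solves all solvable mazes of radius $N$.
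\end{lemma}

\begin{proof}
There are finitely many mazes of radius $N$, so we may choose a word $W$ that
solves as many of them as possible. Suppose it misses a solvable one. After
executing $W$ in that maze, the robot can retrace its unblocked moves to $0$ and
then walk to the goal. Appending these moves to $W$ gives a word that solves
this maze as well as all those solved by $W$, a contradiction.
\end{proof}

\section{Universal Plans for Continuous Environments}

We first recall the problems and the plan from~\cite[Section~4]{TLL}, and then
prove the theorem.

\subsection{Planar Planning Problems}

An \emph{environment} is a compact, connected set $X\subset\R^2$ with non-empty
interior. A subset of $\Z^2$ is \emph{connected} if any two of its points are
joined, within the subset, by a path of unit steps.

\begin{definition}[\textbf{Globally connected grid representation}]
An environment $X$ \emph{admits a GCGR} if there is $\eta(X)\in\N$ such that the
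set $\{z\in\Z^2\mid x+2^{-m}z\in\intr X\}$ is connected for all $x\in X$ and all
integers $m\ge\eta(X)$.
\end{definition}

A problem in the family $\Pglobal$ consists of an environment $X$ that admits a
GCGR, an initial state $x_I\in\intr X$, and a goal set
$X_G=B_r(x_G)\cap\intr X$, where $B_r(x_G)$ is the open ball of radius $r>0$
about some $x_G\in\intr X$. In particular, $X_G$ is open and non-empty. The
boundary counts as an obstacle, so the free space is $F=\intr X$. The
alternative $F=X$ is treated in Section~\ref{sec:boundary}.

\subsection{The Scale-free Action Sequence}

Given a weight $w>0$, put $S_1:=1$ and
\begin{equation}\label{eq:blocks}
S_{k+1}:=S_k+\lceil wS_k\rceil\ \ge\ (1+w)S_k .
\end{equation}
The stages $n$ with $S_k\le n<S_{k+1}$ form the $k$th \emph{block}. Let
$\varphi(1),\varphi(2),\ldots$ be the sequence $0,1;\ 0,1,2;\ 0,1,2,3;\ \ldots$,
which takes every non-negative integer value infinitely often. The
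\emph{scale-free plan} is\footnote{This is \cite[(10)--(11)]{TLL}, with
$S_k=\sum_{j\le k}L_w(j)$. The summand is misprinted there as $L_w(k)$. Even
read literally, that gives $S_{k+1}/S_k\to1+w$, so the proof of
Lemma~\ref{lem:block} would apply with $w/2$ in place of $w$.}
\begin{equation}\label{eq:plan}
\gamma_{\alpha,w}(n):=2^{-\varphi(k)}\alpha_n\qquad\text{for } S_k\le n<S_{k+1}.
\end{equation}

\subsection{Proof of Universality}

\begin{theorem}[\textbf{Universal planar search plan (Timperi, LaValle,
LaValle)}]\label{thm:main}
If $\alpha$ is normal and $w>0$, then $\gamma_{\alpha,w}$ solves every problem
in $\Pglobal$, with free space $F=\intr X$.
\end{theorem}

We need one more lemma. It is an instance of the familiar fact that the ratio of
consecutive elements of a set with positive density tends to one.

\begin{lemma}[\textbf{Each word occurs in all late blocks}]\label{lem:block}
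Let $\alpha$ be normal, let $w>0$, and let $W$ be a word. For all sufficiently
large $k$, some occurrence of $W$ in $\alpha$ lies entirely within the $k$th
block.
\end{lemma}

\begin{proof}
Let $W$ have length $\ell$ and begin in $\alpha$ at the positions
$p_1<p_2<\cdots$. Normality gives $j/p_j\to4^{-\ell}$, and hence
$(p_{j+1}+\ell)/p_j\to1$. For large $k$, choose $j$ with $p_j<S_k\le p_{j+1}$.
Since $j\to\infty$ as $k\to\infty$, eventually
\[
S_k\ \le\ p_{j+1}\ \le\ p_{j+1}+\ell\ \le\ (1+w)p_j\ <\ (1+w)S_k\ \le\ S_{k+1}.
\]
So the occurrence beginning at $p_{j+1}$ lies within the $k$th block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $m\ge\eta(X)$ so large that the open set $X_G$ contains a closed
axis-parallel square of side $h:=2^{-m}$, and fix an integer $N\ge\diam(X)/h$.
For $x\in F$, the sets
\begin{equation}\label{eq:maze}
A_x:=\{z\in\Z^2\mid x+hz\in F\},\qquad B_x:=\{z\in\Z^2\mid x+hz\in X_G\}
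\end{equation}
form a maze of radius $N$. By~\eqref{eq:move}, a robot that starts at $x$ and
takes steps of size $h$ moves exactly as in this maze, with $z$ standing for
$x+hz$. The maze is solvable: $B_x$ is non-empty because the square meets every
translate of $h\Z^2$, and $A_x$ is connected because $m\ge\eta(X)$.

Let $W$ be the word that Lemma~\ref{lem:maze} provides for radius $N$.
Infinitely many blocks use the step size $h$, so by Lemma~\ref{lem:block} one of
them contains $W$. Let $x\in F$ be the state of the robot when it begins this
copy of $W$. Since $W$ solves $(A_x,B_x)$, the robot visits $X_G$.
\end{proof}

The proof is now complete. The rest of this section concerns the two points
about~\cite{TLL} raised in the introduction.

\begin{remark}[\textbf{The stages of one step size have lower density zero}]
\label{rem:density}
The Kamae--Weiss theorem, as stated in~\cite{TLL}, says that selection along an
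increasing sequence of stages preserves normality exactly when that sequence is
completely deterministic and has positive lower density. It is applied there to
the stages with step size $2^{-m}$, whose lower density is taken to be $w$.
These stages make up the blocks numbered $k_b:=b(b+1)/2+m$ for
$b\ge\max\{m,1\}$, and $k_{b+1}=k_b+b+1$. By~\eqref{eq:blocks}, the number of
them that precede stage $S_{k_{b+1}}$ is less than
\[
S_{k_b+1}\ \le\ (1+w)^{-b}\,S_{k_{b+1}} .
\]
Their lower density is therefore zero, and the selected subsequence need not be
normal. Lemma~\ref{lem:block} is unaffected, because it concerns one block at a
time.
\end{remark}

\subsection{Robots that May Stand on the Boundary}\label{sec:boundary}

The displayed transition function \cite[(2)]{TLL}, taken literally, is $f_X$
rather than $f_{\intr X}$. Our proof covers this rule too, provided that every
point of $X$ is a limit of interior points.

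\begin{proposition}[\textbf{Universality with closed free space}]
\label{prop:closed}
Theorem~\ref{thm:main} also holds with free space $F=X$, for all problems in
$\Pglobal$ such that $X=\overline{\intr X}$.
\end{proposition}

\begin{proof}
Only the solvability of the mazes~\eqref{eq:maze} has to be checked again. Let
$x\in X$ and pick $z_0\in B_x$, which is non-empty as before. The closed set
$(x+h\Z^2)\setminus X$ has distance $\delta>0$ from the compact set $X$. Choose
$y\in\intr X$ so close to $x$ that $\|x-y\|<\delta$ and $y+hz_0\in X_G$. The
GCGR gives a path of unit steps from $0$ to $z_0$ whose points $z$ all satisfy
$y+hz\in\intr X$. For each such $z$, the point $x+hz$ is at distance less than
$\delta$ from $X$, and so belongs to $X$. Hence the path lies in $A_x$.
\end{proof}

The condition cannot simply be dropped. A GCGR constrains only the interior of
$X$, and the robot may jump onto a thin part of $X$ that small steps cannot
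leave.

\begin{proposition}[\textbf{Failure on a thin part}]\label{prop:whisker}
For every $w>0$ there are a normal sequence $\alpha$ and a problem in $\Pglobal$
such that $\gamma_{\alpha,w}$ fails when the free space is $F=X$.
\end{proposition}

\begin{proof}
Let $X$ be the union of the square $[-\frac14,\frac14]^2$ and the segment from
its corner $(\frac14,\frac14)$ to $q:=(1,0)$. The interior of $X$ is an open
square, whose grids are rectangular, so $X$ admits a GCGR. Take $x_I=0$,
$x_G=(\frac18,\frac18)$ and $r=\frac18$. Neither $0$ nor $q$ lies in $X_G$.

Start from any normal sequence, and overwrite the last symbol of each block of
step size $1$ with the direction $(1,0)$. By~\eqref{eq:blocks}, this changes
$O(\log n)$ of the first $n$ symbols, so the resulting sequence $\alpha$ is
normal.

We have $X\cap\Z^2=\{0,q\}$. A robot that begins a block of step size $1$ in
this set therefore stays in it, and the last action of the block leaves it at
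$q$. At $q$, every axis-parallel step of size at most $\frac12$ is blocked.
Since the first block has step size $1$, the robot visits only $0$ and $q$.
\end{proof}

\section{Conclusions}

At a fixed step size, the robot always finds itself at the origin of one of
finitely many mazes, and a single word solves all those that are solvable. The
three hypotheses of Theorem~\ref{thm:main} then have one role each: the GCGR
makes the mazes solvable, normality makes the gaps between copies of the word
short relative to the elapsed time, and $w>0$ makes the blocks longer than these
gaps. The value $4^{-\ell}$ plays no part, so it is enough that every word has
some positive asymptotic frequency. The order of the step sizes plays no part
either, as long as each is used in infinitely many blocks. The argument gives no
bound on the time needed to reach the goal, and it does not address the adaptive
step size rule that is conjectured in~\cite{TLL} to be universal.

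\end{document}
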